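# The Time–Memory Trade-off of Inference-Time Control with Replayable Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact replica exchange for inference-time control (ENCORE; Yu et al., 2026) keeps a generation trajectory in each of its $N+1$ replicas. We determine how far this memory can be reduced when discarded states can be recomputed from their random seeds. Suppose the potentials are within a constant factor of the Doob potentials and each replica has room for $S$ states. We prove that the worst-case number of model calls per sample is

$$N^{2+1/(2^S-1)},$$

up to a factor $(S\log N)^{O(S)}$. The lower bound allows any number of replicas, any acceptance rule and any encoding of trajectories, provided states are too large to fit in the messages between replicas. Hence $(1+o(1))\log_2\log_2N$ states per replica are necessary and sufficient for quadratic cost. Our checkpoint schedule also runs a lazy version of ENCORE with $O(N\log\log N)$ states instead of $\Theta(N^2)$, at a constant factor in calls per iteration.

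## 1 Introduction

Inference-time control draws samples from a tilted law $\pi_0\propto G_0\,p_0$, where $p_0$ is the output law of an $N$-step generative sampler. Yu, Syed, Hernández-Lobato and He (2026) introduced ENCORE, a replica exchange method for this task with no asymptotic bias. A replica undoes a generation step by looking up its previous state, so the ladder holds $\Theta(N^2)$ states. They leave cheaper representations of the trajectories to future work.

One representation is immediate. A sampler is a deterministic function of its seeds, so a replica can keep the seeds and recompute any state in at most $N+1$ calls. Classical checkpointing improves this to $O(SN^{1/S})$ calls per backward step with $S$ checkpoints (Griewank, 1992; Matias & Porat, 2003). That bound is designed for worst-case sequences of steps. It does not show what a sampler needs, or whether a different sampler could avoid stepping back.

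We answer both questions. With $S=1,2,3,4$ states per replica, the optimal cost of a sample is $N^3$, $N^{7/3}$, $N^{15/7}$, $N^{31/15}$, up to logarithms. The upper bound uses the diffusive motion of replicas, which lets the checkpoint spacing square from one checkpoint to the next. Our main result is the matching lower bound. We construct a sampler on which every efficient algorithm must branch at $S$ nested scales, and show that $S$ states cannot serve all of these scales at once. The bound holds even if the potentials are within 1% of the Doob potentials.

The result also separates sequential from parallel control. Sequential Monte Carlo (SMC) needs $O(N^2\log N)$ calls with one state per particle, because resampling copies states between particles. Without such copying, one state per replica forces nearly $N^3$ calls, however many replicas are used.

## 2 Background

### 2.1 Samplers as Seeded Markov Chains

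We follow the notation of Yu et al. (2026), with states in $\{0,1\}^d$. The sampler has reference law $p_N=\eta$, kernels $P_{n-1|n}$ and marginals $p_{n-1}=p_nP_{n-1|n}$. A *model* also specifies positive potentials $G_n$ with $G_N\equiv1$, and proposals $Q_{n-1|n}\gg P_{n-1|n}$. It is *unguided* if $Q=P$. The incremental weight is

$$w_{n-1|n}(y,x)=\frac{G_{n-1}(y)\,P_{n-1|n}(y\mid x)}{G_n(x)\,Q_{n-1|n}(y\mid x)}.$$

A *call* takes a level $n$, a source state $x$ and a seed $\xi\in[0,1)$. It returns $G_n(x)$ and, if $n\ge1$, a state $y=F_n(x,\xi)$ with its weight. The map $F_n$ is deterministic, and $y\sim Q_{n-1|n}(\cdot\mid x)$ when $\xi$ is uniform. A *reference call* likewise maps a seed to a draw from $\eta$. The caller chooses the seeds and may reuse them.

### 2.2 Inference-Time Control

The Doob potentials are $G_n^*(x)=\mathbb E[G_0(X_0)\mid X_n=x]$ under the sampler. For $\kappa>1$, let $\mathcal M(N,\kappa)$ be the class of models that satisfy, at all reachable states,

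$$\kappa^{-1}\le G_n^*/G_n\le\kappa,\qquad \kappa^{-1}\le w_{n-1|n}\le\kappa. \tag{1}$$

The first condition is the uniform accuracy assumption of Rohatgi et al. (2025) and Golowich et al. (2026). The second implies the hypothesis under which Yu et al. prove uniform ergodicity.

### 2.3 Replica Exchange on Stored Trajectories

In ENCORE, the replica at level $n$ is a stack $(x_N,\dots,x_n)$ of *height* $N-n$. Iteration $t$ first *refreshes* the replica of height $0$ from $\eta$. It then attempts an exchange for each pair $(n-1,n)$ with $n\equiv t\pmod 2$.

In an attempt, the replica at level $n$ proposes a step, with weight $w$. Let $w'$ be the weight of the last step of the replica at level $n-1$. With probability $\min\{1,w/w'\}$, the first replica *pushes* its proposal and the second *pops* its last state, so they trade levels. We omit the optional local moves.

Let $\boldsymbol\pi_n$ be the law of $(x_N,\dots,x_n)$ reweighted by $G_n(x_n)$. The refresh and each single exchange preserve $\Pi=\boldsymbol\pi_N\otimes\dots\otimes\boldsymbol\pi_0$ (Yu et al., 2026, App. C). Write $r_n$ for the stationary rejection rate of the pair $(n-1,n)$, and set

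$$\Lambda=\max\Big\{1,\sum_n r_n\Big\},\qquad \tau=\Big(2+2\sum_n\frac{r_n}{1-r_n}\Big)^{-1}. \tag{2}$$

Here $\Lambda$ is the communication barrier of the finite ladder. We call $\tau$ the *nominal* restart rate. It equals the true rate under the efficient local exploration assumption of Syed et al. (2022), which none of our theorems uses.

## 3 Methods

Throughout, $N\ge2$ and $\theta_S:=1/(2^S-1)$.

### 3.1 Replica Schemes

A *replica scheme with $S$ states and $b$-bit messages* has any finite number of replicas. Each has a private memory of $\lfloor(S+\frac12)d\rfloor$ bits, initially zero. All replicas can read a shared random tape and a public log, which is initially empty.

At each step, the tape and the log determine whether the scheme halts and, if not, which replica is active. That replica makes one call, chosen as a function of the tape, the log and its memory. After seeing the reply, it rewrites its memory and appends $b$ bits to the log. The source of a level-$0$ call may be declared an *output*. The *cost* is the number of calls. All other computation is free, and memory is counted only between calls.

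Seeds, weights and decisions can be kept on the tape and the log at no charge. An ENCORE exchange communicates only weights, so it moves no state between replicas. SMC resampling does move states.

**Table 1.** Cost of one sample on $\mathcal M(N,\kappa)$, for fixed $\kappa$ and constant total variation (TV) error.

| Method | Replicas | States each | Copies states | Calls |
|---|---|---|---|---|
| SMC with rejection (Golowich et al., 2026; unguided) | $O(N\log N)$ | 1 | yes | $O(N^2\log N)$ |
| Theorem 1(b) | 1 | $S$ | no | $O(N^{2+\theta_S})$ |
| Every replica scheme (Theorem 2) | any | $S$ | no | at least $N^{2+\theta_S}/(S\log N)^{O(S)}$ |

### 3.2 Checkpointing on the Trajectory Ladder

A diffusive stack moves a distance $s$ about once in $s^2$ steps. A checkpoint at distance $s$ can therefore be rebuilt from one at distance about $s^2$ at constant amortised cost.

To make this precise, fix $L\ge1$ and an integer $s_1\ge1$ with $s_1L\ge N$. Put

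$$\nu=\lceil\theta_S\log_2L\rceil,\qquad s_j=s_1\,2^{(2^{j-1}-1)\nu+j-1}\quad(1\le j\le S+1). \tag{3}$$

Each $s_j$ divides $s_{j+1}$, and $s_{S+1}\ge2s_1L>N$.

Let $H$ be the height of the stack. For $j\ge2$, let $z_j$ be the multiple of $s_j$ that $H$ visited most recently, initially $s_j\lfloor H/s_j\rfloor$. Set $e_j=\max\{z_j-s_j,0\}$.

> **Algorithm 1: one replica with $S$ registers.** Register $1$ holds the top state unless it is marked stale. Register $j\ge2$ holds the state at height $e_j$. Register $S+1$ is not stored, since $e_{S+1}=0$ and one reference call recovers it.
>
> 1. *Propose.* If register $1$ is stale, rebuild it from register $2$ by replaying seeds. Make the proposal. On a push, overwrite register $1$.
> 2. *Pop.* Mark register $1$ stale.
> 3. *After a push or pop.* For $j=S,\dots,2$, if $z_j$ has changed, rebuild register $j$ from register $j+1$.
> 4. *Refresh.* Write the new reference draw into every register.

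Define *lazy ENCORE* by skipping each attempt independently with probability $\rho$.

**Theorem 1.** *Let $S\ge1$.*

*(a) For any model, take $\rho=\Lambda/(2N)$. Lazy ENCORE preserves $\Pi$ and has nominal restart rate at least $\tau/3$. Started from $\Pi$ and run with Algorithm 1, it stores $S$ states per replica. In the long run it makes at most $130\,N\Lambda^{\theta_S}$ expected calls per iteration.*

*(b) For $0<\delta\le\frac12$, there is a scheme with one replica, $S$ states and one-bit messages whose output is within TV distance $\delta$ of $\pi_0$ on every model in $\mathcal M(N,\kappa)$. Its expected cost is $O(\kappa^5\ln(2/\delta)\,N^{2+\theta_S})$, with an absolute implied constant.*

The proofs are in Appendix A. In (a), each replica also keeps $O(N)$ seeds and scalar weights. Taking $S=\lceil\log_2(1+\log_2\Lambda)\rceil$, or $S=1$ if $\Lambda=1$, gives $\Lambda^{\theta_S}\le2$. The number of stored states per replica is then doubly logarithmic in the barrier, however fine the ladder is.

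### 3.3 The Lower Bound

**Theorem 2.** *For every $\kappa>1$ there is a constant $C$ with the following property. Let $S,M,b\ge1$ and $d\ge CbMN^3$. Consider a replica scheme with $S$ states and $b$-bit messages. Suppose that, on every unguided model in $\mathcal M(N,\kappa)$, it produces $M$ outputs whose joint law is within TV distance $\frac12$ of $\pi_0^{\otimes M}$. Then on some such model its expected cost is at least*

$$\frac{M\,N^{2+\theta_S}}{\big(CS^2\ln(MN)\big)^{6S}}.$$

The proof is in Appendix B. The factor $M$ shows that the cost cannot be amortised over polynomially many samples. Some condition relating $d$ to the message length is necessary, since otherwise the log could carry the states themselves.

**Corollary 3.** *Fix $\kappa>1$ and $c\ge0$, and take $M=1$ and $d$ as in Theorem 2. The least $S$ that permits worst-case expected cost $O(N^2\log^cN)$ is $\log_2\log_2N+O(\log\log\log N)$.*

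*Proof.* By Theorem 1(b), $S=\lceil\log_2(1+\log_2N)\rceil$ suffices. For any smaller $S$, the denominator in Theorem 2 is $\exp O((\ln\ln N)^2)$. The stated cost then requires $\theta_S\ln N=O((\ln\ln N)^2)$, that is, $2^S=\Omega(\ln N/(\ln\ln N)^2)$. ∎

On an equi-rejection ladder with $N\approx2\Lambda$, Theorem 1(a) gives lazy ENCORE a nominal cost of $O(N^{2+\theta_S})$ calls per restart. By Theorem 2, no replica scheme can guarantee a smaller exponent per sample.

### 3.4 Related Work

**Control with imperfect potentials.** The walk behind Theorem 1(b) is the backtracking chain of Sinclair & Jerrum (1989). Rohatgi et al. (2025) brought it to language models, and Jeon & Tao (2026) to continuous generation. Andrieu et al. (2012) used branching processes to sample Feynman–Kac laws, and Golowich et al. (2026) coupled backtracking to a particle method. Our contribution to this walk is the memory bound.

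**Lower bounds.** Golowich et al. (2026) show that myopic particle filters need $\Omega(\log N/\log\log N)$ particles. Their bound does not cover lookahead or replay, and Theorem 1(b) shows that it fails once these are allowed. Zhu & Lu (2026) prove query lower bounds under other assumptions on the potentials, with no memory constraint.

**Replay.** Entangled Monte Carlo (Jun et al., 2012) reconstructs particles from their genealogy and communicates only weights. It is the closest precedent for our model. Jun & Bouchard-Côté (2014) represent particles implicitly to reduce the memory of SMC.

**Pebbling.** Nested checkpoints go back at least to Bennett (1989) and Griewank (1992). Matias & Porat (2003) handle arbitrary sequences of forward and backward steps. Our reduction from bits to pebbles (Lemma 7) adapts the random-oracle technique of Dwork et al. (2005) and Dziembowski et al. (2011). There the graph to be pebbled is fixed. Here the algorithm chooses which tree to explore, so we must also show that every tree that yields a sample is expensive.

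## 4 The Hard Sampler

Assume $\kappa\le2$, since decreasing $\kappa$ only shrinks the class. Set

$$T=MN^3,\qquad \varepsilon=\frac{\ln\kappa}{12S},\qquad m=\lceil32\varepsilon^{-2}\ln(1000T)\rceil,\qquad \mu=2(4m^2)^S.$$

Then $q:=e^{-\varepsilon^2m/32}\le1/(1000T)$ and $1/m\le\varepsilon/4$. Suppose $N\ge\mu$, and for $1\le j\le S$ define

$$R=(N/\mu)^{\theta_S},\qquad c_j=\lceil R^{2^{j-1}}\rceil,\qquad k_j=mc_j,\qquad a_j=c_1\cdots c_j.$$

With $a_0=1$, we have $R^{2^j-1}\le a_j\le2^jR^{2^j-1}$.

**Layout.** We index steps by their depth $N-n$ and arrange them in nested units.

- A *unit of rank $0$* is an *entry* step followed by an *exit* step.
- A *unit of rank $j\ge1$* consists of an entry, $a_j$ *corridor* steps, $m$ *blocks* and an exit.
- Each of its blocks is a *header* step followed by $k_j$ units of rank $j-1$, called *sub-units*. These are divided into consecutive *groups* of $m$.

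The lengths satisfy $\ell_0=2$ and $\ell_j=2+a_j+m+m^2c_j\ell_{j-1}$. Since $2+a_j+m\le2m^2a_j$, induction gives $\ell_j\le2(2m^2)^ja_j$. Hence $\ell_S\le\mu R^{2^S-1}=N$. Depths $0,\dots,\ell_S-1$ form one unit of rank $S$, and later depths are padding.

**Hidden variables.** Let $K=2000T^2k_1\cdots k_S$, so that $K\le2000T^2N$. The *nodes* of depth $t\le N$ are the words in $[K]^{t+1}$, ordered by prefix. From now on, a unit or block is a particular instance, identified with its entry or header node. One unit therefore has many blocks and many exits.

Each set of $K$ siblings, including the set of nodes of depth $0$, is labelled by an independent uniform permutation of $[K]$. The labels determine two kinds of variable.

- A block has *bias* $\beta=+1$ if its label is at most $K/2$, and $\beta=-1$ otherwise.
- A sub-unit of a rank-$j$ unit, in a block of bias $\beta$, has *sign* $f=+1$ if its label is at most $K(1+\beta/k_j)/2$, and $f=-1$ otherwise. Units of rank $S$ use the threshold $K/2$.

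**Potentials.** Let $\zeta_j=\frac12[(1+\varepsilon/k_j)^{k_j}+(1-\varepsilon/k_j)^{k_j}]\in[1,e^\varepsilon]$. Define $\widetilde G(v)$ as a product along the path to $v$, including $v$. Each exit contributes $1+\varepsilon f$, where $f$ is the sign of its unit. Each header of a rank-$j$ unit contributes $1/\zeta_j$.

**Tests.** Two kinds of test are placed along each path.

- The *gate test* sits just before each exit of a unit of rank at least $1$. It requires the $m$ biases of that unit along the path to sum to at least $\varepsilon m/2$.
- The *group test* sits at each exit of the last sub-unit of a group. It requires the $m$ signs of that group along the path to sum to at least $\varepsilon m/2$.

A node is *barred* if a test fails there. It is *live* if no proper ancestor is barred.

**States.** Let $d_1=(N+2)\lceil\log_2K\rceil$. Each node has an independent uniform *tag* of $d-d_1$ bits. A live node $v$ is represented by a flag bit, its word and its tag, and has potential $\widetilde G(v)$.

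The seed selects a uniform letter of $[K]$. A reference call returns the corresponding node of depth $0$. A call from a live, unbarred node returns the corresponding child. A call from a live, barred node $v$ returns an absorbing *frozen* state of potential $\widetilde G(v)$, which encodes this value and nothing else. Any other source string is treated as the frozen state of potential $1$. We take $Q=P$.

A transition probability $P(y\mid x)$ can be found with one call, using the last letter of $y$ as the seed. Access to transition densities would therefore not affect the bound.

**Why the sampler is hard.** Target paths pass all tests with high probability. To pass a gate, an algorithm must learn something about the biases, which takes $k_j^2$ signs. The group tests stop it from collecting these signs along a few long paths. Each marked rewind at rank $j$ thus accompanies about $a_{j-1}^2$ work inside one sub-unit. Without a checkpoint at that rank, the rewind crosses a corridor of length $a_j\approx Ra_{j-1}^2$. There are $S$ ranks, but only $S-1$ states besides the one being extended.

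## 5 Limitations and Future Work

The hard sampler is a discrete Markov chain. We do not know whether the same bound holds for discretised diffusions with smooth drift. Theorem 2 needs polynomially large $d$ to exclude arbitrary encodings. If each replica simply holds $S$ indivisible states that it computed itself, the conclusion of Lemma 7 holds by definition and $d\ge d_1$ suffices.

Our bounds count calls and do not control the latency of a synchronous iteration. The comparison with ENCORE uses its nominal restart rate; the unconditional matching upper bound is Theorem 1(b). We have not optimised the constants or logarithmic factors, and we report no experiments.

## A Checkpointing: Derivations and Proofs

### A.1 The Cost of Replay

Let $V_1$ count the proposals that find register $1$ stale. For $j\ge2$, let $V_j$ count the changes of $z_j$.

**Lemma 4 (Replay cost).** *Algorithm 1 is well defined and makes at most $2\sum_{j=1}^Ss_{j+1}V_j$ replay calls. If $\mathbb EV_j\le As_1/s_j^2$ for all $j$, the expected number is at most $16AL^{\theta_S}$.*

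*Proof.* For $j\ge2$ we always have $|H-z_j|<s_j$, so $e_j\le H<e_j+2s_j$. Thus the state at height $e_j$ is not popped while $z_j$ is unchanged. At a refresh, every $e_j$ is zero.

When $z_j$ changes, $z_j=H>z_{j+1}-s_{j+1}$. Both sides are multiples of $s_j$, so $z_j-s_j\ge z_{j+1}-s_{j+1}$. Hence

$$e_{j+1}\le e_j\le H<e_{j+1}+2s_{j+1}.$$

Register $j$ can therefore be rebuilt in place from register $j+1$ in at most $2s_{j+1}$ calls, including the reference call when $j=S$. The same bound holds for register $1$.

Finally, (3) gives $s_{j+1}s_1/s_j^2=2^{\nu+2-j}$. These numbers sum to at most $2^{\nu+2}\le8L^{\theta_S}$. ∎

### A.2 Proof of Theorem 1(a)

The stored weights make successive rejections dependent, so the height of a replica need not follow a random walk. The next lemma shows that long crossings are rare regardless.

**Lemma 5 (Crossing rate).** *Run lazy ENCORE from $\Pi$. Fix $j\ge2$, let $s=s_j$, and let $a$ be a multiple of $s$ with $0\le a\le N-s$. Let $V$ be the expected number of changes of $z_j$ between $a$ and $a+s$, over all replicas, in $M$ iterations. Then $\limsup_{M\to\infty}V/M\le8/(\rho s)$.*

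*Proof.* Give a replica colour $1$ if $z_j\le a$, and colour $0$ otherwise. Then $V$ is the expected number of colour changes. Heights at most $a$ always have colour $1$, and heights at least $a+s$ always have colour $0$. Call the other $s-1$ heights *interior*.

Let $X^t\sim\Pi$ be the ladder after iteration $t$. Let $h_y^t$ be the conditional probability, given $X^t$, that the replica at height $y$ has colour $1$. Put $g_y^t=h_{y'}^{t-1}$, where $y'$ is the previous height of that replica.

The randomness of iteration $t$ is independent of the past, and no colour changes at an interior height. Hence $h_y^t=\mathbb E[g_y^t\mid X^t]$ for interior $y$.

*Step 1: dissipation.* Let $\Phi(h)=h(1-h)$ and $D_y^t=\mathbb E(g_y^t-h_y^t)^2$. For interior $y$,

$$\mathbb E\Phi(h_y^t)=\mathbb E\Phi(g_y^t)+D_y^t.$$

The numbers $g_y^t$ are a permutation of the numbers $h_y^{t-1}$, and $\Phi(g_y^t)=0$ outside $[a,a+s]$. So $\mathcal E_t=\sum_y\mathbb E\Phi(h_y^t)\in[0,s/4]$ satisfies

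$$\mathcal E_t-\mathcal E_{t-1}=\sum_{y\text{ interior}}D_y^t-\mathbb E\Phi(g_a^t)-\mathbb E\Phi(g_{a+s}^t).$$

The last two expectations are at most $\mathbb E(1-g_a^t)$ and $\mathbb Eg_{a+s}^t$. These are the expected numbers of colour changes at the two ends. Summing over $t$ gives

$$\sum_{t\le M}\ \sum_{y\text{ interior}}D_y^t\le V+s/4. \tag{4}$$

*Step 2: skipped attempts.* An interior height $y$ belongs to exactly one scheduled pair at iteration $t$. Condition on that attempt being skipped, which has probability $\rho$. Then $g_y^t=h_y^{t-1}$. Both $X^{t-1}$ and $X^t$ still have law $\Pi$, because all the other moves preserve it.

The conditional mean of $h_y^t-g_y^t$ is therefore $\Delta_y^t:=\mathbb Eh_y^t-\mathbb Eh_y^{t-1}$. By Jensen's inequality, $D_y^t\ge\rho(\Delta_y^t)^2$.

*Step 3: flux.* Let $F_y$ be the sum of $\Delta_y^t$ over the iterations that pair heights $y-1$ and $y$. This is the expected net number of replicas of colour $1$ that move from $y-1$ to $y$.

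The total number of replicas of colour $1$ varies by at most $s$. So the expected number of colour changes at $a+s$ is at least $(V-s)/2$. The number of replicas of colour $1$ at heights at least $y$ stays in $[0,s]$. Hence $F_y\ge(V-3s)/2$.

By Cauchy–Schwarz, $\sum_t(\Delta_y^t)^2\ge F_y^2/M$. Combining this with Step 2 and (4),

$$\frac{\rho(s-1)(V-3s)_+^2}{4M}\le V+\frac s4.$$

Divide by $M$ and let $M\to\infty$. This gives $\limsup V/M\le4/(\rho(s-1))\le8/(\rho s)$, since $s\ge2$. ∎

*Proof of Theorem 1(a).* A mixture of an exchange and the identity preserves $\Pi$. The lazy rejection rate is $r_n'=\rho+(1-\rho)r_n$. Since $\rho\le\frac12$,

$$\frac{r_n'}{1-r_n'}=\frac{\rho}{1-\rho}+\frac{r_n}{(1-\rho)(1-r_n)}\le2\rho+\frac{2r_n}{1-r_n}.$$

With $E=\sum_nr_n/(1-r_n)$, the left sides sum to at most $\Lambda+2E\le1+3E$. By (2), the nominal restart rate is at least $\tau/3$.

Take $L=\Lambda$ and $s_1=\lceil1/\rho\rceil\le2/\rho$, and sum the counts $V_j$ over replicas. For $j\ge2$ there are at most $N/s_j$ choices of $a$. Lemma 5 then bounds the long-run rate of $V_j$ by $8N/(\rho s_j^2)\le8Ns_1/s_j^2$.

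A replica that has just popped is next either refreshed or scheduled to pop again. It can propose with a stale register only after such an attempt fails. So the rate of $V_1$ is at most

$$\tfrac12\sum_n(\rho+r_n)\le\Lambda=2\rho N\le4N/s_1.$$

Lemma 4, with $A=8N$ per iteration, gives at most $128N\Lambda^{\theta_S}$ replay calls. Proposals and the refresh add at most $2N$. Acceptance decisions use only the new weight and a stored weight. The recorded state is in register $1$, because level $0$ is entered only by a push. ∎

### A.3 Proof of Theorem 1(b)

A *tour* starts with a refresh. At a level $n\ge1$, it pops with probability $1/(1+\kappa)$; at level $N$ this ends the tour instead. Otherwise it proposes a step and pushes it with probability $w/\kappa$. At level $0$ it records the state and pops. Let $Y$ be the number of recorded states.

Set $B=\lceil4\kappa N\ln(2/\delta)\rceil$. Before each tour, draw $I$ uniformly from $[B]$. Output the $I$th recorded state if there is one, and otherwise begin another tour. The tape and the acceptance bits determine all the bookkeeping for Algorithm 1, so one-bit messages suffice.

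*Step 1: the branching process.* Let $W_n=w_{n-1|n}Q_{n-1|n}$, $\gamma_n=G_np_n$ and $\psi_n=G_n^*/G_n$. Then $\gamma_nW_n=\gamma_{n-1}$ and $W_n\psi_{n-1}=\psi_n$. Write $\mathcal Z_n=\gamma_n(1)$. Since $\mathcal Z_0=\gamma_n(\psi_n)$ and $\mathcal Z_N=1$, condition (1) gives $\mathcal Z_0\ge1/\kappa$ and $\mathcal Z_n\le\kappa^2$.

A tour is a depth-first traversal of a branching process whose mean measure at level $n$ is $\gamma_n$. Each state $x$ at level $n\ge1$ makes a geometric number of proposals with mean $\kappa$. Hence, for $\phi\ge-1$ with $W_n\phi(x)<1$,

$$\mathbb E\prod_{y\text{ child of }x}(1+\phi(y))=\frac1{1-W_n\phi(x)}. \tag{5}$$

*Step 2: accuracy.* Put $\lambda=1/(2\kappa N)$. Let $\phi_n(x)=\mathbb E(1+\lambda)^{Y_x}-1$, where $Y_x$ counts the recorded descendants of a state $x$ at level $n$. Then $\phi_0=\lambda$, and (5) gives $\phi_n=W_n\phi_{n-1}/(1-W_n\phi_{n-1})$.

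Since $\psi_n\le\kappa$, induction gives $\phi_n\le\psi_n/(\lambda^{-1}-n\kappa)$. In particular, $\mathbb E(1+\lambda)^Y-1\le2\lambda\mathcal Z_0$. Therefore

$$\mathbb E(Y-B)_+\le\frac{\mathbb E(1+\lambda)^Y-1}{\lambda(1+\lambda)^B}\le\delta\mathcal Z_0.$$

The subprobability law of the output of one tour is at most $\gamma_0/B$, and its mass is at least $(1-\delta)\mathcal Z_0/B$. So the final output is within TV distance $\delta$ of $\pi_0$, and the expected number of tours is at most $2\kappa B$.

*Step 3: crossings.* Fix heights $a$ and $a+s\le N$. Let $u_y(x)$ be the probability that a state $x$ at height $y$ has a descendant at height $a+s$. Set $m_y=\gamma_{N-y}(u_y)$.

By (5), $u_y=Wu_{y+1}/(1+Wu_{y+1})$ with $W=W_{N-y}$. Jensen's inequality gives

$$\frac1{m_y}\ge\frac1{m_{y+1}}+\frac1{\mathcal Z_{N-y}}\ge\frac1{m_{y+1}}+\kappa^{-2}.$$

Since $m_{a+s}\le\kappa^2$, we obtain $m_{a+1}\le\kappa^2/s$. This bounds the expected number of passages from height $a$ to height $a+s$. A tour makes equally many passages in the other direction.

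*Step 4: cost.* Take $s_1=1$ and $L=N$. Step 3 gives $\mathbb EV_j\le2\kappa^2N/s_j^2$ per tour for $j\ge2$. Also $V_1$ is at most the number of pops, so $\mathbb EV_1\le\kappa^2N$.

By Lemma 4, a tour makes at most $32\kappa^2N^{1+\theta_S}$ expected replay calls. It makes at most $\kappa^3N+2$ other calls in expectation. Wald's identity completes the proof. ∎

## B The Lower Bound: Derivations and Proofs

### B.1 The Sampler Belongs to the Class

**Lemma 6.** *For every choice of permutations and tags, the model of Section 4 lies in $\mathcal M(N,\kappa)$. With probability at least $0.995$, $M$ independent draws from $\pi_0$ are live nodes with distinct ancestors at depth $0$.*

*Proof.* Every weight is $1$, $1\pm\varepsilon$ or $1/\zeta_j$, so it lies in $[\kappa^{-1},\kappa]$.

*Step 1: a martingale.* For a node $v$, let $J(v)$ be the product of the following factors along the path to $v$:

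- $1+\varepsilon f$ for each unit that has been entered but not exited;
- $(1+\varepsilon\beta/k_j)^r$ for each block that has begun and still has $r$ sub-units to enter.

At most $2S+1$ factors differ from $1$, and each lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Hence $\kappa^{-1/2}\le J\le\kappa^{1/2}$.

Follow a uniform path $v_0,\dots,v_N$, ignoring the tests. Then $\Gamma_t=\widetilde G(v_t)J(v_t)$ is a martingale of mean $1$. At a header this follows from the definition of $\zeta_j$. At the entry of a sub-unit, a factor $1+\varepsilon\beta/k_j$ is replaced by $1+\varepsilon f$, which has that conditional mean. At an exit, a factor moves from $J$ to $\widetilde G$. Finally, $\Gamma_N=\widetilde G(v_N)$.

*Step 2: accuracy of the potentials.* Let $\sigma$ be the depth of the first barred node, or $N$ if there is none. The sampler's terminal potential is $\widetilde G(v_\sigma)$. For live $v_t$, optional stopping shows that

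$$G^*_{N-t}(v_t)=\mathbb E[\widetilde G(v_\sigma)\mid v_t]$$

is within a factor $\kappa^{1/2}$ of $\Gamma_t$. It is therefore within a factor $\kappa$ of $\widetilde G(v_t)$. At frozen states, $G^*=G$. This proves (1).

*Step 3: target paths pass the tests.* Let $\widetilde{\mathbb P}$ be the path law with density $\Gamma_N$. The bounds on $J$ and optional stopping give

$$\pi_0(\text{frozen})\le\kappa\,\mathbb E[\Gamma_\sigma;\sigma<N]=\kappa\,\widetilde{\mathbb P}(\sigma<N).$$

Under $\widetilde{\mathbb P}$, the law of the biases and signs along the path factorises over blocks, apart from the independent top-rank sign. Each block contributes a factor proportional to $\prod(1+\beta f/k_j)(1+\varepsilon f)$, taken over its sub-units. So the biases are independent, with mean

$$\tanh\big(k_j\operatorname{artanh}(\varepsilon/k_j)\big)\ge\tanh\varepsilon\ge3\varepsilon/4.$$

Given the biases, the signs of sub-units are independent, with mean

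$$\frac{\varepsilon+\beta/k_j}{1+\varepsilon\beta/k_j}\ge\varepsilon-\frac1{k_j}\ge\frac{3\varepsilon}4.$$

By Hoeffding's inequality, each test fails with probability at most $q$. A path has at most $2N$ tests, so $M\pi_0(\text{frozen})\le2\kappa MNq\le0.004$.

The live descendants of any one node of depth $0$ have target mass at most $\kappa^2/K$. So two of the draws share such an ancestor with probability at most $\binom M2\kappa^2/K\le0.001$. ∎

### B.2 From Bits to Pebbles

Draw the permutations and tags at random, and stop the scheme after $T$ steps. A call *presents* a node if its source is the word and correct tag of that node, at the correct level.

Let $\mathcal P_{i,t}$ be the set of nodes that replica $i$ presents at some step $t'\ge t$ without having received them in a reply during $[t,t')$. We call these nodes the *pebbles* of replica $i$ at time $t$.

**Lemma 7.** *With probability at least $0.999$, both of the following hold:*

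*(i) $\mathcal P_{i,1}=\varnothing$ for every replica $i$;*

*(ii) $|\mathcal P_{i,t}|\le S$ whenever replica $i$ is active at step $t$.*

*Proof.* Condition on the tape and the permutations. Fix a step $t$, a candidate log of $Tb$ bits and a candidate memory content. Run only the replica that this log makes active at step $t$. Start it with the candidate memory, and let it read prefixes of the candidate log at its active steps.

This procedure makes at most $T$ calls and starts with no information about the tags. Until a tag is returned or guessed, the replies can only exclude failed guesses for it. Each new guess therefore succeeds with conditional probability at most $1/(2^{d-d_1}-T)\le2^{1+d_1-d}$. The probability of guessing $r$ different tags is at most $(2T\,2^{d_1-d})^r$.

The true behaviour of the active replica from step $t$ onwards is one of these procedures, with the true log padded by zeros. A union bound shows that (ii) fails with probability at most

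$$T\,2^{Tb}\,2^{(S+1/2)d}\,(2T\,2^{d_1-d})^{S+1}.$$

For (i), start at the replica's first active step, when its memory is zero. The failure probability is at most $T\,2^{Tb}\cdot2T\,2^{d_1-d}$.

Both bounds are at most $2^{-d_1}<0.0005$ once

$$d\ge2Tb+2(S+2)\big(d_1+\log_2(2T)\big).$$

Since $N\ge\mu$ implies $S\le\log_2N$, this follows from $d\ge CbMN^3$ for a large enough $C$. ∎

### B.3 Every Successful Run Branches at Every Rank

A unit is *opened* when one of its exits is first returned. Two sub-units are *incomparable* if neither entry is an ancestor of the other.

For this subsection, also stop the run just before any call that presents a node never previously returned. Under Lemma 7(i), no such call occurs.

**Lemma 8.** *With probability at least $0.998$, every opened unit of rank $j\ge1$ has at least $c_j^2$ pairwise incomparable opened sub-units.*

*Proof.* Condition on the tape and the tags.

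*Step 1: independent labels.* The run depends only on the labels of returned nodes, of which there are at most $T$. Replace the permutations by independent uniform labels. The two experiments can be coupled to agree unless two inspected siblings receive the same label. This has probability at most $T^2/(2K)\le1/4000$.

The biases are now independent fair signs. The sign of a unit affects no reply before the unit is opened. We may therefore draw all biases in advance, and draw each sign when its unit is opened.

*Step 2: a gate requires many signs.* Fix a step $t$. Condition on a history in which step $t$ first returns the entry of a unit $U$ of rank $j\ge1$. The biases of the blocks of $U$ are still independent and fair. Let $A$ be the event that $U$ is opened while fewer than $k_j^2$ of its sub-units are open.

Let $\mathbb P_0$ be the modified experiment in which the signs of the sub-units of $U$ are fair. Under $\mathbb P_0$, the biases of $U$ affect replies only through its gate tests.

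Consider a shadow run that answers every request for an exit of $U$ with the frozen state. It is independent of the biases of $U$, and it agrees with the $\mathbb P_0$ run until $U$ is opened. Each of its at most $T$ requests lies on a path that passes the gate test with probability at most $e^{-\varepsilon^2m/8}=q^4$. Hence $\mathbb P_0(A)\le Tq^4$.

Now stop when $U$ is opened, when $k_j^2$ of its sub-units are open, or when the run ends. The likelihood ratio of the true experiment to $\mathbb P_0$ is $\mathcal L=\prod(1+\beta f/k_j)$, taken over the sub-units of $U$ opened so far. Under $\mathbb P_0$, each factor has conditional second moment $1+k_j^{-2}$. So $\mathbb E_0\mathcal L^2\le(1+k_j^{-2})^{k_j^2}\le e$, and Cauchy–Schwarz gives

$$\mathbb P(A)=\mathbb E_0[\mathcal L\mathbf 1_A]\le\sqrt{eT}\,q^2.$$

Take a union bound over $t$. Except with probability $T\sqrt{eT}\,q^2<2\cdot10^{-6}$, every opened unit of rank $j\ge1$ has at least $k_j^2$ opened sub-units.

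*Step 3: first attempts fail the group test.* Call the first sub-unit of a group a *head*. Suppose step $t$ opens a head $B_1$. For $i<m$, let $B_{i+1}$ be the first sub-unit to be opened among those entered directly from an exit of $B_i$, if there is one. We call $B_1,B_2,\dots$ the *chain* of this head.

Each member of the chain is identified before its sign is drawn. Given the biases and the past, each sign has mean at most $1/m\le\varepsilon/4$. If the chain ends early, extend its sequence of signs by fair signs. By the Azuma–Hoeffding inequality, the chain reaches length $m$ and passes the group test with probability at most $q$.

Hence, except with probability $Tq\le0.001$, no chain passes its group test.

*Step 4: counting.* Suppose that neither exceptional event occurs, and let $U$ be an opened unit of rank $j\ge1$. Order its opened sub-units by ancestry. Call one a *leaf* if no other opened sub-unit of $U$ descends from it. Leaves are pairwise incomparable. Every sub-unit of $U$ that precedes an opened one on its path is itself opened.

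The last member of each chain is a leaf. Indeed, either the chain ends early because no successor is opened, or it has length $m$ and all exits of its last member are barred. This leaf lies in the same group as the head, so it determines the head. Thus there are at least as many leaves as opened heads.

From any opened sub-unit, follow opened descendants until reaching a leaf or the next head. This takes at most $m$ moves, and each leaf or head is reached in that role from at most $m$ sub-units. Therefore

$$m^2c_j^2=k_j^2\le m\,(\#\text{leaves}+\#\text{opened heads})\le2m\cdot\#\text{leaves}.$$

Since $m\ge2$, there are at least $c_j^2$ leaves. The three failure probabilities sum to less than $0.002$. ∎

### B.4 The Cost of Branching

**Lemma 9.** *Suppose a run satisfies the conclusions of Lemmas 7 and 8 and opens $M$ units of rank $S$. Then it makes at least $2^{-S}M(N/\mu)^{2+\theta_S}$ calls.*

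*Proof.* Mark $M$ opened units of rank $S$. Inside each marked unit of rank $j\ge1$, mark exactly $c_j^2$ pairwise incomparable opened sub-units. A marked unit of rank $j$ then contains $a_j^2$ marked units of rank $0$.

For a unit $U$, let $D(U)$ consist of its entry and all descendants of that entry in the whole tree.

*Step 1: some rank has no checkpoint.* Take a marked unit $U_0$ of rank $0$, with entry $x$. Let $U_1,\dots,U_S$ be the marked units that contain it. Since $U_0$ is opened, some replica $i$ presents $x$ at some step $t$. Fix one such step as its *witness*.

We have $x\in\mathcal P_{i,t}$ and $|\mathcal P_{i,t}|\le S$. The $S$ sets $D(U_j)\setminus D(U_{j-1})$ are disjoint, and none contains $x$. So for some $j$,

$$\mathcal P_{i,t}\cap D(U_j)\subseteq D(U_{j-1}). \tag{6}$$

Assign $U_0$ to the pair $(i,U_j)$.

*Step 2: changing sub-unit costs a corridor.* Fix a pair $(i,U)$ with $U$ of rank $j$. List the witnesses assigned to it as $t_1<t_2<\cdots$. Let $x_r$ be the node presented at step $t_r$, and let $B_r$ be the marked sub-unit of $U$ that contains it.

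Suppose $B_{r+1}\ne B_r$. The path from the entry of $U$ to $x_{r+1}$ lies in $D(U)$. It avoids $D(B_r)$, because the two sub-units are incomparable. By (6), no node of this path belongs to $\mathcal P_{i,t_r}$.

Replica $i$ presents $x_{r+1}$ at step $t_{r+1}$, so it must have received that node during $[t_r,t_{r+1})$. The call that returned it presented its parent. The parent must therefore have been received earlier in the same interval. Continuing up the path, replica $i$ received all $a_j$ corridor nodes of $U$ on this path during $[t_r,t_{r+1})$.

The same argument applies to $[1,t_1)$, since $\mathcal P_{i,1}=\varnothing$.

*Step 3: summation.* Let $T_{i,U}$ count the calls of replica $i$ that return a node of the corridor of $U$ itself. The intervals in Step 2 are disjoint, so at most $T_{i,U}/a_j$ distinct sub-units occur among the $B_r$. The number of rank-$0$ units assigned to $(i,U)$ is therefore at most

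$$T_{i,U}\,\frac{a_{j-1}^2}{a_j}=T_{i,U}\,\frac{a_{j-1}}{c_j}\le\frac{2^S}{R}\,T_{i,U}.$$

Each call contributes to at most one $T_{i,U}$, and there are $Ma_S^2$ marked units of rank $0$. So the number of calls is at least

$$2^{-S}R\,Ma_S^2\ge2^{-S}MR^{2^{S+1}-1}=2^{-S}M(N/\mu)^{2+\theta_S}.\qquad∎$$

### B.5 Proof of Theorem 2

Put $\mathcal B=2^{-S}M(N/\mu)^{2+\theta_S}$, so that $\mathcal B\le T$. If $N<\mu$, the $M$ outputs alone cost more than $\mathcal B$.

Otherwise, run the scheme on the random model of Section 4. By Lemma 6 and the TV guarantee, with probability at least $0.495$ its outputs are live nodes with distinct ancestors at depth $0$. With probability at least $0.49$, the conclusions of Lemmas 7 and 8 also hold for its first $T$ steps.

On this event the cost is at least $\mathcal B$. This is immediate if the run has more than $T$ steps. If it does not, Lemma 7(i) shows that every output and all its ancestors were returned during the run. Hence $M$ different units of rank $S$ were opened, and Lemma 9 applies.

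Averaging over the model, some fixed model has expected cost at least $0.49\,\mathcal B$. Since $2+\theta_S\le3$,

$$\mathcal B\ge\frac{MN^{2+\theta_S}}{2^S\mu^3}=\frac{MN^{2+\theta_S}}{8\,(128\,m^6)^S}.$$

Finally, $m=O_\kappa(S^2\ln(MN))$, which gives the stated bound. ∎
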